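# Critical Grid-Forming Damping for Size-Independent Transient Stability of Power Systems with Grid-Forming and Grid-Following Inverters

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies whether the transient stability margin of a system of grid-forming (GFM) and grid-following (GFL) inverters survives as the system grows. GFM inverters are modeled as voltage sources with swing dynamics, and GFL inverters as current sources with second-order phase-locked loops (PLLs). A local condition is first derived: each GFM inverter must lie in a stable area of bounded size whose angle transfer functions have positive dc gains and no resonant peak, with uniform margins. Under this condition, the nonlinear stability region contains a maximum-norm ball whose radius is independent of the number of inverters, the topology and the distance to the slack bus. For networks with bounded local data, positive synchronizing coefficients and fast PLLs, the condition holds when all GFM damping ratios exceed $1/\sqrt2$ by a fixed margin. This constant cannot be lowered. The exact critical damping is then found for a lossless corridor with fast PLLs. Below it, all eigenvalues remain uniformly stable, yet a fault whose duration is exponentially small in the corridor length causes a frequency swing of fixed size. If a small GFL plant near its transfer limit is connected at the far end, that plant loses synchronism permanently, and the exact exponential decay rate of the critical clearing time is obtained.

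## I. Introduction

In a lossless network of synchronous generators or GFM inverters, the classical energy function decreases along every trajectory [2]. A short local fault injects little energy, so it cannot cause a large swing anywhere, however large the network and however light the damping. GFL inverters introduce cosine couplings that resemble transfer conductances and obstruct this construction [3], [4].

Tang, Zhao and Zhang [1] asked whether adding GFM inverters is enough to make a mixed system transiently stable. They proposed a local energy function and a joint damping condition, and observed on a four-inverter system that poorly damped GFM inverters can be harmful. How much damping a large mixed system needs was left open.

Several other studies address parts of this problem. In [4], stability regions of reduced two-inverter models were computed from invariant manifolds. In [5], an energy function was derived for one inverter with proportional–integral synchronization. The small-gain framework of [6] treats several converters with first-order dynamics. It gives an ellipsoidal stability region when a network-wide dissipation matrix is a nonsingular M-matrix. Lossy networks of strongly overdamped generators were treated in [7], and decentralized certificates, including passivity conditions, are presented in [8]. To the author's knowledge, no stability region that is uniform in the system size has been established for the second-order mixed model of [1].

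The closest ideas come from vehicle platoons. Peak-free transfer functions are the usual tool for string stability [9], and uniform maximum-norm estimates follow from strict small-gain conditions [10]. Asymmetric linear chains can amplify disturbances exponentially [11], [12], and the linear threshold that appears below is that of the backward-looking optimal velocity model [13]. A strict small-gain condition on the angles is unavailable here. Rotational symmetry makes the total dc gain exactly one away from the slack bus, and overshoot then makes the peak-to-peak gain larger than one. For powers of a single linear convolution, this difficulty was resolved by Thomée [14]. The present proof handles heterogeneous nonlinear networks by combining Lindeberg's replacement method [15] with a quadratic correction in the spirit of the Cole–Hopf transformation, which was used for wave trains in [16].

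The contributions are as follows.

1) A local frequency-domain condition on areas of bounded size is proved to give a nonlinear stability region, and a lower bound on the critical clearing time (CCT), that are independent of the system size. Losses and heterogeneous parameters are allowed, and no time-scale separation is required (Theorem 1).

2) For networks with bounded local data, positive synchronizing coefficients and fast PLLs, the critical GFM damping ratio for this uniform estimate is shown to be exactly $1/\sqrt2$ (Theorem 2).

3) For a lossless corridor with fast PLLs, the critical damping is obtained in closed form. Below it, with a small and heavily loaded GFL plant at the far end, the CCT decays exponentially with the length although the small-signal margin is uniform (Theorem 3). The question of [1] therefore has a negative answer, even when about half of the inverters are GFM.

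These results concern scaling, and the radius in Theorem 1 is not optimized. Its uniformity requires the GFM buses to divide the network into pieces of bounded size.

## II. Mathematical Model of the Mixed System

### A. Network and Inverter Dynamics

The *sources* are the slack bus $0$ and the GFM inverters $k\ge1$. They impose voltages $U_ke^{\mathrm j\theta_k}$ of constant magnitude, and the slack angle is fixed. GFL inverter $i$ injects a current that is constant in its PLL frame, whose angle is $\delta_i$. The network is connected, linear and algebraic, with constant impedance loads.

After the Kron reduction of [1], each GFM power $P_k$ and each GFL voltage $u_i^q$ is a constant plus a sum of sinusoids of angle differences. The dynamics are

$$M_k\ddot\theta_k+D_k\dot\theta_k=P_k^{\rm ref}-P_k,\qquad \varepsilon\dot\delta_i=k_{Pi}u_i^q+\xi_i,\qquad \varepsilon\dot\xi_i=k_{Ii}u_i^q, \tag{1}$$

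with positive coefficients and $0<\varepsilon\le1$. This is the model of [1], whose inertia and damping are $\omega_bM_k$ and $\omega_bD_k$. Decreasing $\varepsilon$ raises the PLL bandwidth at a fixed PLL damping ratio.

Fix an equilibrium. Let $\mathbf x$ collect the deviations of $(\theta,\dot\theta,\delta,\xi)$ from it, and let $|\mathbf x|$ be the maximum norm. Angles denote deviations unless stated otherwise, so $\theta_0\equiv0$. Write (1) as $\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf n(\mathbf x)$, where $\mathbf A$ is the Jacobian.

A *fault of severity $B$* starts from $\mathbf x=0$ and adds a term of norm at most $B$ to this equation until the clearing time $t_c$. Voltage sags and temporary short circuits have this form. The CCT $t_{cr}$ is the infimum of the clearing times for which $\mathbf x(t)\not\to0$.

### B. Zones and Areas

Cutting the network at all source buses divides it into *zones*. A line that joins two sources directly is also a zone. Two sources are *neighbors* if they touch a common zone. Every GFL inverter is assumed to lie in a zone that touches a GFM inverter.

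An *area* of GFM inverter $k$ is a set of GFM inverters containing $k$, together with all GFL inverters in the zones they touch. Its boundary $\partial k$ consists of the sources outside the area that neighbor one of its GFM inverters. The area state $\mathbf x_k$ obeys a closed equation

$$\dot{\mathbf x}_k=\mathbf F_k\big(\mathbf x_k,(\theta_l)_{l\in\partial k}\big)=\mathbf A_k\mathbf x_k+\sum_{l\in\partial k}\mathbf b_{kl}\theta_l+\mathbf n_k, \tag{2}$$

where $\mathbf n_k$ is the nonlinear remainder. Let $T_{kl}(s)$ be the transfer function from $\theta_l$ to $\theta_k$ in the linear part of (2).

The function $\mathbf F_k$ is unchanged when all angles, including the slack angle, are shifted together. Let $\mathbf 1$ have ones in the angle positions and zeros elsewhere. Then

$$\mathbf A_k\mathbf 1+\sum_l\mathbf b_{kl}=0. \tag{3}$$

### C. Lossless Corridor

The corridor consists of the slack bus followed by $N$ GFM inverters with unit voltages and common $M$ and $D$. Consecutive sources are joined by two reactances $X$ in series. At each midpoint, a GFL inverter with gains $k_P,k_I$ injects the $d$-axis current $I>0$. Put $\kappa=XI/2$.

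Let the two ends of a section have actual angles $\bar\theta\pm r/2$. The GFL voltage and the powers leaving the two ends are

$$u^q=\kappa-\cos\tfrac r2\,\sin(\delta-\bar\theta),\qquad P_\pm=\pm\frac{\sin r}{2X}-\frac{\kappa}{X}\cos\big(\delta-\bar\theta\mp\tfrac r2\big).$$

When the PLL is locked, the midpoint voltage is $V=\sqrt{\cos^2(r/2)-\kappa^2}$, and

$$XP_\pm=\pm\big(\tfrac12\sin r-\kappa^2\tan\tfrac r2\big)-\kappa V .$$

The power references are chosen so that every section has the same equilibrium angle $r\in(0,\pi/2)$, with angles increasing away from the slack bus and $V>0$. The synchronizing coefficients $a=dP_+/dr$ and $b=-dP_-/dr$ satisfy

$$K:=a+b=\frac{\cos r-\kappa^2\sec^2(r/2)}{X},\qquad \nu:=\frac{a-b}{a+b}=\frac{\kappa\sin r}{2V\,[\cos r-\kappa^2\sec^2(r/2)]}. \tag{4}$$

It is assumed that $b>0$, so $0<\nu<1$. The GFL inverters thus make a lossless line nonreciprocal. For each $\kappa\in(0,1)$, every $\nu\in(0,1)$ is attained, because the bracket in (4) reaches zero before $V$ does as $r$ increases.

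The corridor may also carry a *spur*. This is one further GFL inverter with the same PLL and $d$-axis current $I_s\le1$, tied to bus $N$ by the reactance $(1-\eta)/I_s$, where $0<\eta<1$. In actual angles, it has

$$u^q=1-\eta-\sin(\delta-\theta_N) \tag{5}$$

and delivers the power $I_s\cos(\delta-\theta_N)$. Its equilibrium is $\delta-\theta_N=\arcsin(1-\eta)$.

The corridor fault is the one used in [1]: the slack voltage drops from one to zero and is restored at $t_c$.

## III. Transient Stability Analysis

### A. Local Condition and Stability Region

An equilibrium satisfies the *no-peaking condition with constant $L\ge1$* if every GFM inverter $k$ has an area with the following properties.

- **(C1)** The function $\mathbf F_k$ has at most $L$ arguments, its first and second partial derivatives are bounded by $L$, and $\|e^{\mathbf A_kt}\|\le Le^{-t/L}$ for $t\ge0$.
- **(C2)** $p_{kl}:=T_{kl}(0)\ge1/L$ for all $l\in\partial k$.
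- **(C3)** $|T_{kl}(\mathrm j\omega)|\le p_{kl}(1+\omega^2/L^2)^{-1/2}$ for all real $\omega$ and all $l\in\partial k$ with $l\ne0$.

Each property involves one area only, and areas may overlap.

**Theorem 1.** *For every $L$ there are $\rho,C>0$ such that, in any network whose equilibrium satisfies the no-peaking condition with constant $L$,*

$$|\mathbf x(0)|\le\rho\quad\Longrightarrow\quad \sup_{t\ge0}|\mathbf x(t)|\le C|\mathbf x(0)|\ \text{ and }\ \mathbf x(t)\to0. \tag{6}$$

*Every fault of severity $B$ has $t_{cr}\ge\min\{L^{-2},\rho/(3B)\}$.*

The proof occupies the rest of Sections III-A to III-C. There, $c$ and $C$ denote positive constants that depend only on $L$.

By (3), $\sum_lp_{kl}=1$. Let $H_{kl}=T_{kl}/p_{kl}$, and let $h_{kl}$ be its impulse response. Since $\theta_0\equiv0$, the function $H_{k0}$ may be replaced by $1/(1+s)$, and this is done from now on. Every kernel then satisfies $\int h=1$ and $|h(t)|\le Ce^{-t/L}$. The kernels may change sign.

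The maximum modulus principle, applied to $(1+s/L)H(s)$, gives

$$|H(s)|\le|1+s/L|^{-1}\qquad(\operatorname{Re}s\ge0). \tag{7}$$

Define $\tau=\int th\,dt$ and $\sigma^2=\int(t-\tau)^2h\,dt$. Then $H(s)=1-\tau s+O(s^2)$ and $|H(\mathrm j\omega)|^2=1-\sigma^2\omega^2+O(\omega^4)$. Hence (7) yields

$$1/L\le\tau_{kl}\le C,\qquad 1/L^2\le\sigma_{kl}^2\le C. \tag{8}$$

**Lemma 1.** *The Markov chain with transition probabilities $p_{kl}$ reaches the slack bus with probability one, and $\mathbf A$ is Hurwitz.*

*Proof.* A shortest path of neighbors from $k$ to $0$ leaves the area of $k$ at a source in $\partial k$ that is closer to $0$. The network is finite, so (C2) gives the first claim.

Take an eigenvector of $\mathbf A$ with eigenvalue $s$, where $\operatorname{Re}s\ge0$. By (2) and (7), its angle components satisfy $|\theta_k|\le\sum_lp_{kl}|\theta_l|$. Iterating along the chain gives $\theta_k=0$ for all $k$. Since each $\mathbf A_k$ is Hurwitz, every area state vanishes, which is a contradiction. ∎

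### B. Local Energy Inequality

Consider a bounded solution, defined for all $t\in\mathbb R$, of

$$\dot{\mathbf x}=\mathbf A\mathbf x+\chi(t)\mathbf n(\mathbf x)+\mathbf w(t). \tag{9}$$

Here $0\le\chi\le1$, and $\mathbf w$ is supported in $[-1,0]$ with $|\mathbf w|\le w_0\le1$. Put $S=\sup_t|\mathbf x(t)|$.

A *window* is a positive probability density $g$ on $\mathbb R$ with $|g'|\le\beta g$. Write $\langle\phi\rangle=\int g\phi\,dt$. Also put $\Omega=\omega^2/(1+\omega^2)$.

**Lemma 2.** *There are $\beta,\Lambda,S_0>0$, depending only on $L$, with the following property. Fix either sign and put $\Phi_k=\pm\theta_k+\Lambda\theta_k^2$. If $S\le S_0$, then for every GFM inverter $k$ and every window,*

$$\langle\Phi_k\rangle\le\sum_lp_{kl}\langle h_{kl}*\Phi_l\rangle+C\langle|\mathbf w|\rangle. \tag{10}$$

*Proof.* Fix $k$ and drop it from $p_{kl}$, $h_{kl}$ and $\mathbf b_{kl}$. Take $\beta\le1/(2L)$. Since $g(t+t')\le e^{\beta|t'|}g(t)$, convolution with a causal kernel bounded by $Ce^{-t/L}$ has norm at most $C$ on both $L^1(g\,dt)$ and $L^2(g\,dt)$.

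*Step 1: the remainder depends only on relative angles.* Let $\psi$ be the bounded solution of $\dot\psi=\sum_lp_l\theta_l-\psi$, and put $Y_l=\theta_l-\psi$ for $l\in\partial k$. Then $\dot\psi=\sum_lp_lY_l$. By (3), the vector $\tilde{\mathbf x}=\mathbf x_k-\psi\mathbf 1$ satisfies

$$\dot{\tilde{\mathbf x}}=\mathbf A_k\tilde{\mathbf x}+\sum_l(\mathbf b_l-p_l\mathbf 1)Y_l+\chi\mathbf n_k+\mathbf w_k .$$

Rotational symmetry gives $|\mathbf n_k|\le C(|\tilde{\mathbf x}|^2+|Y|^2)$. Also $|\tilde{\mathbf x}|,|Y|\le CS$. Variation of constants therefore yields

$$\langle|\tilde{\mathbf x}|^2\rangle\le C\big\langle|Y|^2+S^2|\tilde{\mathbf x}|^2+|\mathbf w|\big\rangle .$$

For small $S_0$ the middle term is absorbed. A second use of variation of constants gives

$$\theta_k=\theta^\circ+f_k,\qquad \theta^\circ=\sum_lp_lh_l*\theta_l,\qquad \langle|f_k|\rangle\le C\langle|Y|^2+|\mathbf w|\rangle . \tag{11}$$

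*Step 2: dissipation over all time.* Define $Q=\sum_lp_lh_l*\theta_l^2-(\theta^\circ)^2$. The value $Q(t)$ is unchanged if the constant $\psi(t)$ is subtracted from every $\theta_l$. Moreover,

$$\theta_l(t-t')-\psi(t)=Y_l(t-t')-\int_0^{t'}\sum_np_nY_n(t-t'')\,dt''=:(R_{l,t'}Y)(t).$$

Hence $Q=Q[Y]$, where

$$Q[Y]=\sum_lp_l\int_0^\infty h_l(t')(R_{l,t'}Y)^2dt'-\Big(\sum_lp_l\int_0^\infty h_l(t')R_{l,t'}Y\,dt'\Big)^2 .$$

It is claimed that

$$\int Q[Y]\,dt\ge c\|Y\|_2^2\qquad\text{for every }Y\in L^2(\mathbb R). \tag{12}$$

Both sides are continuous on $L^2$, because $\|R_{l,t'}\|\le C(1+t')$. The Fourier multiplier that maps $(\theta_l)$ to $(Y_l)$ is invertible for $\omega\ne0$, so its range is dense. It thus suffices to treat $Y$ generated by arbitrary signals $\theta_l\in L^2$.

Let $\operatorname{Var}$ denote variance over $l$ with weights $p_l$. By Plancherel's identity, $2\pi\int Q\,dt$ is the integral over $\omega$ of

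$$\sum_lp_l(1-|H_l|^2)|\hat\theta_l|^2+\operatorname{Var}(H_l\hat\theta_l).$$

Here $1-|H_l|^2\ge c\Omega$ by (7). Since $|1-H_l|^2\le C\Omega$,

$$\sum_lp_l|\hat Y_l|^2=\operatorname{Var}(\hat\theta_l)+\Omega\Big|\sum_lp_l\hat\theta_l\Big|^2\le2\operatorname{Var}(H_l\hat\theta_l)+C\Omega\sum_lp_l|\hat\theta_l|^2 .$$

Together with (C2), this proves (12).

*Step 3: dissipation in a window.* Put $\gamma=\sqrt g$. For $t'\ge0$, one has $|\gamma(t)-\gamma(t-t')|\le\beta t'e^{\beta t'/2}\gamma(t-t')$. Therefore

$$\|\gamma R_{l,t'}Y-R_{l,t'}(\gamma Y)\|_2\le C\beta(1+t')^2e^{\beta t'/2}\|\gamma Y\|_2 .$$

Integrating against the exponentially decaying kernels shows that $\langle Q\rangle$ and $\int Q[\gamma Y]\,dt$ differ by at most $C\beta\|\gamma Y\|_2^2$. Fix $\beta$ small. Then (12) gives $\langle Q\rangle\ge c\langle|Y|^2\rangle$.

Now $\theta_k^2=(\theta^\circ)^2+(\theta_k+\theta^\circ)f_k$ and $|\theta_k+\theta^\circ|\le CS$. After decreasing $S_0$, (11) yields

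$$\langle\theta_k^2\rangle\le\sum_lp_l\langle h_l*\theta_l^2\rangle-c\langle|Y|^2\rangle+C\langle|\mathbf w|\rangle,$$

$$\pm\langle\theta_k\rangle\le\pm\sum_lp_l\langle h_l*\theta_l\rangle+C\langle|Y|^2\rangle+C\langle|\mathbf w|\rangle .$$

Adding $\Lambda=C/c$ times the first inequality to the second gives (10). ∎

### C. Maximum Principle

Inequality (10) compares the local energy of an inverter with an average over its boundary. The averaging kernels are signed, so they are replaced by Gaussians with the same mean and variance. The resulting errors are summable along paths of any length.

**Lemma 3.** *For a possibly smaller $S_0$, depending only on $L$, every solution of (9) with $S\le S_0$ satisfies $S\le Cw_0$.*

*Proof. Step 1: smoothed angles.* Let $\mathcal G_v$ be the centered Gaussian density of variance $v\ge1$, and put $g_v=\mathcal G_v*\frac\beta2e^{-\beta|\cdot|}$. Every translate of $g_v$ is a window. Define $E_k(t,v)=(g_v*\Phi_k)(t)$, so that $E_0\equiv0$ and $|E_k|\le CS$.

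A kernel $h$ and the Gaussian with mean $\tau$ and variance $\sigma^2$ have equal moments of orders $0$, $1$ and $2$. Their third absolute moments are bounded. Taylor's formula gives

$$\|\mathcal G_v*h-\mathcal G_{v+\sigma^2}(\cdot-\tau)\|_1\le C\|\mathcal G_v'''\|_1\le Cv^{-3/2}.$$

Thus (10) implies

$$E_k(t,v)\le\sum_lp_{kl}E_l(t-\tau_{kl},v+\sigma_{kl}^2)+CSv^{-3/2}+C(g_v*|\mathbf w|)(t). \tag{13}$$

Iterate (13) along the Markov chain until it reaches the slack bus. Let $(t_n,v_n)$ be the successive arguments along one path, with $v_0=v$, and put $m_n=\sqrt{v+n}$. By (8),

$$t_n-t_{n+1}\ge1/L,\qquad cm_n^2\le v_n\le Cm_n^2 .$$

In particular, $\sum_nv_n^{-3/2}\le Cv^{-1/2}$.

For the last term of (13), fix $t'$ and let $n_*$ minimize $|t_n-t'|$. Then

$$2L|t_n-t'|\ge|n-n_*|\ge m_n|m_n-m_{n_*}| .$$

Since $1/(3m_n)\le m_{n+1}-m_n\le1$, comparison with a Gaussian integral gives

$$\sum_n\mathcal G_{v_n}(t_n-t')\le C\sum_n(m_{n+1}-m_n)e^{-c(m_n-m_{n_*})^2}\le C .$$

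This bound is uniform in $t'$, so $\sum_n(g_{v_n}*|\mathbf w|)(t_n)\le Cw_0$. Take expectations, and use Lemma 1 and $\pm\theta_k\le\Phi_k$. The result is

$$\|g_v*\theta_k\|_\infty\le CSv^{-1/2}+Cw_0 . \tag{14}$$

*Step 2: removal of the smoothing.* The remainder in (11) also satisfies $\|f_k\|_\infty\le C(S^2+w_0)$. Substitute (11) into itself repeatedly. This writes $\theta_k$ as a convex combination of terms $h^{(n)}*\theta_l$, plus an error of size at most $C_n(S^2+w_0)$. Here $h^{(n)}$ is a convolution of $n$ kernels, $C_n$ depends only on $n$ and $L$, and paths that have reached the slack bus contribute zero.

Let $\phi$ be the derivative of $h^{(n)}$, translated by the sum of the $n$ means. Its Fourier transform is $\mathrm j\omega$ times $n$ factors $e^{\mathrm j\tau\omega}H(\mathrm j\omega)$. Each factor has derivative zero at $\omega=0$ and bounded second derivative, so its derivative is at most $C|\omega|$. By (7), for $n\ge5$,

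$$\|\hat\phi\|_2^2\le\int\frac{\omega^2\,d\omega}{(1+\omega^2/L^2)^n}\le Cn^{-3/2},\qquad \|\hat\phi'\|_2^2\le C\int\frac{(1+n\omega^2)^2\,d\omega}{(1+\omega^2/L^2)^{n-1}}\le Cn^{-1/2}.$$

The Carlson–Beurling inequality

$$\|\phi\|_1^2\le C\|\hat\phi\|_2\|\hat\phi'\|_2 \tag{15}$$

gives $\|\phi\|_1\le Cn^{-1/2}$. Since $\int|t|g_v\,dt\le C\sqrt v$,

$$\|\theta_k-g_v*\theta_k\|_\infty\le CS\sqrt{v/n}+C_n(S^2+w_0). \tag{16}$$

The areas cover all states, so (C1) gives $S\le C\max_k\|\theta_k\|_\infty+C(S^2+w_0)$. With (14) and (16),

$$S\le C\big(v^{-1/2}+\sqrt{v/n}\big)S+C_n(S^2+w_0).$$

Choose $v$ large, then $n$ large, and then $S_0$ small. ∎

*Proof of Theorem 1.* Fix $T>0$ and $\lambda\in[0,1]$. Consider the function that vanishes for $t\le-1$, equals $\lambda(1+t)\mathbf x(0)$ on $[-1,0]$, follows (1) on $[0,T]$, and follows the linearized system afterwards. It solves (9) with $w_0\le C|\mathbf x(0)|$.

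By Lemma 1, its supremum $S(\lambda)$ is finite and continuous in $\lambda$, and $S(0)=0$. If $\rho$ is small, Lemma 3 prevents $S(\lambda)$ from reaching $S_0$. Hence $S(1)\le C|\mathbf x(0)|$ for every $T$.

Each limit point of $\mathbf x(t)$ lies on a complete trajectory bounded by $S_0$. Lemma 3, with $\chi\equiv1$ and $w_0=0$, shows that this trajectory is zero. This proves (6).

During a fault, $|\dot{\mathbf x}|\le L^2|\mathbf x|+B$. Hence $|\mathbf x(t_c)|\le3Bt_c$ for $t_c\le L^{-2}$, which gives the bound on $t_{cr}$. ∎

### D. Effects of PLL Bandwidth and GFM Damping

For neighbors $k$ and $l$, let $a_{kl}=-\partial P_k/\partial\theta_l$, evaluated with all PLLs kept locked. Define

$$K_k=\sum_la_{kl},\qquad \zeta_k=\frac{D_k}{2\sqrt{M_kK_k}} .$$

An equilibrium is *$L_0$-regular* if the following local bounds hold.

- The zones touching any GFM inverter involve at most $L_0$ sources and GFL inverters in total.
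- The sinusoids in $P_k$ and $u_i^q$ have amplitudes at most $L_0$, and $M_k,D_k,k_{Pi},k_{Ii}\in[1/L_0,L_0]$.
- With the sources frozen and $\varepsilon=1$, the linearized PLL flow of each zone has norm at most $L_0e^{-t/L_0}$.
- $a_{kl}\ge1/L_0$ for every GFM inverter $k$ and each of its neighbors $l$.

The *locked model* is the linear system $M_k\ddot\theta_k+D_k\dot\theta_k=\sum_la_{kl}(\theta_l-\theta_k)$.

**Lemma 4.** *Suppose that the locked model of an $L_0$-regular equilibrium satisfies the no-peaking condition with constant $L_1$. Then there is $\varepsilon_0(L_0,L_1)>0$ such that, for $\varepsilon\le\varepsilon_0$, the full model satisfies it with a constant $L(L_0,L_1,\varepsilon)$.*

*Proof.* Eliminating the PLL states from the linearization gives $\Delta P=\mathcal K(\varepsilon s)\theta$, where $\mathcal K(0)$ is the coupling matrix of the locked model. Put $\alpha=1/(2L_1)$. For small $\varepsilon$ and $\operatorname{Re}s\ge-\alpha$, the function $\mathcal K(\varepsilon s)$ is analytic and

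$$\|\mathcal K(\varepsilon s)-\mathcal K(0)\|\le C\varepsilon|s| .$$

On the same half-plane, the block of $\operatorname{diag}(M_ks^2+D_ks)+\mathcal K(0)$ belonging to an area has inverse bounded by $C/(1+|s|^2)$.

A Neumann series shows that the full area has no eigenvalue in this half-plane. Its dimension and Jacobian are bounded in terms of $L_0,L_1,\varepsilon$, so (C1) follows. The dc gains are unchanged, which gives (C2). The same series shows that the normalized channels of the two models satisfy $|H^\varepsilon-H^0|\le C\varepsilon/(1+|s|)$.

The function $H^\varepsilon(s)H^\varepsilon(-s)-H^0(s)H^0(-s)$ is even, vanishes at zero, and is analytic and $O(\varepsilon)$ for $|\operatorname{Re}s|<\alpha$. It is therefore $O(\varepsilon\Omega)$ on the imaginary axis. For small $\varepsilon$, each channel from a GFM inverter thus satisfies

$$1-|H^\varepsilon(\mathrm j\omega)|^2\ge c\Omega,\qquad |H^\varepsilon(\mathrm j\omega)|\le C/(1+|\omega|). \tag{17}$$

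Use the first bound for $|\omega|\le2C$ and the second otherwise. This gives $|H^\varepsilon|^{-2}\ge1+c'\omega^2$, which is (C3). ∎

**Theorem 2.** *Let $\zeta>1/\sqrt2$ and $L_0\ge1$. For every sufficiently small $\varepsilon$, there are $\rho,C>0$, depending only on $(L_0,\zeta,\varepsilon)$, such that (6) holds at every $L_0$-regular equilibrium with $\min_k\zeta_k\ge\zeta$.*

*For each $\zeta\in(0,1/\sqrt2)$, there is an $L_0$ for which no such $\rho$ and $C$ exist for any sufficiently small $\varepsilon$, even among lossless networks.*

*Proof.* Choose the areas that contain one GFM inverter each. In the locked model, $p_{kl}=a_{kl}/K_k$ and $H_{kl}=K_k/(M_ks^2+D_ks+K_k)$. Hence

$$|H_{kl}(\mathrm j\omega)|^{-2}=1+(4\zeta_k^2-2)\frac{M_k\omega^2}{K_k}+\frac{M_k^2\omega^4}{K_k^2}.$$

Lemma 4 and Theorem 1 give the first statement.

For the second, take the corridor without a spur, with $\sqrt2\,\zeta<\nu<1$ and $D=2\zeta\sqrt{MK}$. It is $L_0$-regular uniformly in $N$ and $\varepsilon$, and all $\zeta_k\ge\zeta$. By Theorem 3(b) below, post-fault states that tend to zero as $N\to\infty$ produce excursions of fixed size. This contradicts (6). ∎

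### E. Critical Damping of the Corridor

**Theorem 3.** *Fix the corridor data with $b>0$, and put $\zeta=D/(2\sqrt{MK})$. For every sufficiently small $\varepsilon$, the following statements hold, with $\eta$ and $I_s$ independent of $N$.*

*(a) Let $\zeta>\nu/\sqrt2$. Without the spur, or for any $\eta$ and all sufficiently small $I_s$, the no-peaking condition holds uniformly in $N$. In particular, $\inf_Nt_{cr}>0$.*

*(b) Let $\zeta<\nu/\sqrt2$. Then the number $Z$ in (20) exceeds one. Without the spur, there is $A_0>0$ such that, for all large $N$, some fault with $t_c\le Z^{-N+o(N)}$ gives $\sup_t|\dot\theta_N|>A_0$.*

*(c) Let $\zeta<\nu/\sqrt2$. For every sufficiently small $\eta$, and then every sufficiently small $I_s>0$, the same fault makes the PLL frequency of the spur diverge for all large $N$, and*

$$\lim_{N\to\infty}\frac1N\log t_{cr}=-\log Z .$$

*In (b) and (c), there is $\alpha>0$ such that all eigenvalues have real part at most $-\alpha$ for all large $N$.*

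In this subsection, constants may depend on the fixed data and on $\varepsilon$, but never on $N$.

**1) Wave representation.** Eliminating the PLL states from the forced linearized equations gives, in the Laplace domain,

$$q\theta_k-\tilde a\theta_{k-1}-\tilde b\theta_{k+1}=\phi_k\ \ (k<N),\qquad (q-\tilde e)\theta_N-\tilde a\theta_{N-1}=\phi_N,\qquad\theta_0=0. \tag{18}$$

Without the spur, $q,\tilde a,\tilde b,\tilde e$ differ from $Ms^2+Ds+K,\ a,\ b,\ b$ by $O(\min\{1,\varepsilon|s|\})$. This holds uniformly for small $\varepsilon$ on any fixed half-plane $\operatorname{Re}s\ge-\alpha$. The case $\varepsilon=0$ denotes the locked model. The spur adds to $\tilde e$ the product of $I_s$ and a stable proper transfer function that depends on $\eta$ and vanishes at $s=0$.

Since $K>2\sqrt{ab}$, there is $\alpha>0$ such that $Ms^2+Ds+K$ avoids $[-2\sqrt{ab},2\sqrt{ab}]$ on $\Pi=\{\operatorname{Re}s\ge-\alpha\}$. For small $\varepsilon$, the principal square root therefore defines analytic functions on $\Pi$:

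$$G=\frac{2}{q\big(1+\sqrt{1-4\tilde a\tilde b/q^2}\big)},\qquad z=\tilde aG,\qquad y=\tilde bG. \tag{19}$$

They are $O(|s|^{-2})$ at infinity and converge uniformly on $\Pi$ as $\varepsilon\to0$. They satisfy $qG=1+zy$ and $z(0)=1$. Because the square root has positive real part, $\sup_\Pi|zy|<1$. The sequences $z^k$ and $y^{N-k}$ solve the homogeneous interior equation. Put

$$Z=\max_\omega|z(\mathrm j\omega)|,\qquad Z_y=\max_\omega|y(\mathrm j\omega)|,\qquad \Gamma=\frac{\tilde eG-zy}{1-\tilde eG}. \tag{20}$$

At $\varepsilon=0$, one has $\tilde eG=y=(b/a)z$ and $|y|^2<b/a$. Hence, for small $\varepsilon$, $ZZ_y<1$ and $\sup_\Pi|\tilde eG|<1$. The last bound persists with the spur if $\alpha$ is decreased and $I_s$ is small, both depending on $\eta$.

At $\varepsilon=0$, the substitution $z=e^{-\mu}$ gives

$$Ms^2+Ds=K(\nu\sinh\mu+\cosh\mu-1). \tag{21}$$

Expanding at $s=0$ yields

$$\log|z(\mathrm j\omega)|=\frac{M}{K\nu}\Big(1-\frac{2\zeta^2}{\nu^2}\Big)\omega^2+O(\omega^4). \tag{22}$$

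Thus $Z>1$ when $\zeta<\nu/\sqrt2$ and $\varepsilon$ is small.

**2) Proof of Theorem 3(a).** Consider first the locked model. If $|z(\mathrm j\omega)|=1$ for some $\omega\ne0$, then $\mu=\mathrm j\varphi$ with $\varphi$ real. The real and imaginary parts of (21) then give $4\zeta^2=\nu^2(1+\cos\varphi)\le2\nu^2$, which is excluded. With (22) and the decay of $z$, this shows that $\log|z(\mathrm j\omega)|\le-c\Omega$.

Let the area of $k$ contain the GFM inverters $l$ with $|l-k|<R$. Multiplying equation $l$ by $\lambda^l$, where $\lambda=b/a$, turns the area into a damped chain with positive definite stiffness. It is therefore Hurwitz.

Put $d=\min\{R,k\}$. If $k+R\le N$, the two boundary channels are

$$z^d\,\frac{1-(zy)^R}{1-(zy)^{d+R}}\qquad\text{and}\qquad y^R\,\frac{1-(zy)^d}{1-(zy)^{d+R}}.$$

Otherwise the only channel is

$$z^d\,\frac{1+\Gamma(zy)^{N-k}}{1+\Gamma(zy)^{d+N-k}}.$$

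Here $y=\lambda z$ and $\Gamma=\lambda z(1-z)/(1-\lambda z)$. All dc gains are positive.

For $|z|\le1$, one has $|zy|\le\lambda$ and $|\Gamma|\le2\lambda/(1+\lambda)<1$. Each fraction above is therefore a function $F(z)$ whose logarithm is analytic and uniformly bounded on a fixed disk of radius greater than one. The function $\log|F(z(\mathrm j\omega))/F(1)|$ is even in $\omega$, so it is at most $C\Omega$, uniformly in $R$, $k$ and $N$.

Every channel from a GFM inverter contains the factor $z^R$. Its normalized form thus satisfies $\log|H|\le(C-cR)\Omega$. Fix $R$ large. Then (17) holds, and only finitely many types of area occur. The locked model therefore satisfies the no-peaking condition uniformly in $N$.

Lemma 4 transfers the condition to small $\varepsilon$. The spur changes one diagonal entry by $O(I_s|s|)$ on a half-plane extending to the left of the imaginary axis. The proof of Lemma 4, applied on that half-plane, transfers the condition to small $I_s$. The fault severity is independent of $N$, so Theorem 1 completes the proof. ∎

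**3) Linear amplification.** From now on, $\zeta<\nu/\sqrt2$ and $\varepsilon$ is small and fixed. Let $\mathbf x^{(k)}$ collect the states of GFM inverter $k$ and of the GFL inverter between $k-1$ and $k$. The spur belongs to $\mathbf x^{(N)}$. Define

$$|\mathbf x|_W=\max_kW^{N-k}|\mathbf x^{(k)}| .$$

**Lemma 5.** *Let $Z<W<1/Z_y$. Without the spur, or with a spur whose current $I_s$ is small independently of $W$, one has $\|e^{\mathbf At}\|_W\le Ce^{-ct}$ for all $t\ge0$ and all large $N$.*

*Proof.* Decrease $\alpha$ so that $\sup_\Pi|z|<W$ and $\sup_\Pi|y|<1/W$. A solution of the interior equation on the whole line is

$$\theta_k^*=\frac{G}{1-zy}\Big(\sum_{l\le k}z^{k-l}\phi_l+\sum_{l>k}y^{l-k}\phi_l\Big).$$

It satisfies $|\theta_k^*|\le CW^{k-N}|\phi|_W$ for $0\le k\le N$. The sequence $\theta_k^*+c_1z^k+c_2y^{N-k}$ solves (18) if

$$c_1+c_2y^N=-\theta_0^*,\qquad c_2=\Gamma(\theta_N^*+c_1z^N).$$

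The determinant is $1+\Gamma(zy)^N$, which tends to one uniformly on $\Pi$. Thus $|c_1|\le CW^{-N}|\phi|_W$ and $|c_2|\le C|\phi|_W$. It follows that $|\theta|_W\le C|\phi|_W$.

The eliminated states are recovered locally. Hence $(s-\mathbf A)^{-1}$ exists on $\Pi$ and is bounded, uniformly in $N$, on bounded subsets of $\Pi$. Also $\|\mathbf A\|_W\le C_0$ for some $C_0$ independent of $N$. Integrating $e^{st}(s-\mathbf A)^{-1}$ around the boundary of $\{|s|\le C_0+1,\ \operatorname{Re}s\le-\alpha\}$ proves the claim. ∎

Lemma 5 proves the statement about eigenvalues in Theorem 3.

The fault adds to the vector field a bounded Lipschitz term that acts on, and depends on, $\mathbf x^{(1)}$ only. Let $\mathbf d$ be its value at the equilibrium. The vector field is Lipschitz in $|\cdot|_W$ uniformly in $N$, $\eta$ and $I_s$. For any fixed $W\ge1$ and $t_c\le1$, the state at clearing therefore satisfies

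$$|\mathbf x(t_c)|_W\le Ct_cW^N,\qquad |\mathbf x(t_c)-t_c\mathbf d|_W\le Ct_c^2W^N. \tag{23}$$

**Lemma 6.** *Consider the corridor without the spur, and put $\mathbf v(t)=e^{\mathbf At}\mathbf d$. There are numbers $\ell_N$ such that, for every $\varrho\in(1,Z)$ and all large $N$,*

$$\ell_N\ge c_\varrho\varrho^N,\qquad \sup_t|\mathbf v(t)|_\varrho\le C_\varrho\ell_N,\qquad \sup_t|\dot\theta_N^{\mathbf v}(t)|\ge c\,\ell_N .$$

*Here $\theta_k^{\mathbf v}$ denotes the GFM angles of $\mathbf v$.*

*Proof.* The Laplace transform of $\theta^{\mathbf v}$ solves (18) with only $\phi_1$ nonzero. The function $\phi_1$ is stable and proper. Its limit at infinity is the power lost at fault inception, $\sin r/(2X)\ne0$. Substitution in (18) verifies

$$\hat\theta_k^{\mathbf v}=\phi_1Gz^{k-1}\,\frac{1+\Gamma(zy)^{N-k}}{1+\Gamma(zy)^N}.$$

Let $\vartheta_k$ be the inverse transform of $\phi_1Gz^{k-1}$, and define $\ell_N=\|\dot\vartheta_N\|_\infty$.

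The fraction is analytic on $\Pi$ and differs from one by at most $C/(1+|s|^2)$. It is therefore the transform of a measure of uniformly bounded total variation. For $k=N$, the same holds for its reciprocal, because $1+\Gamma=(1-zy)/(1-\tilde eG)$ is bounded away from zero. Hence

$$\|\theta_k^{\mathbf v}\|_\infty\le C\|\vartheta_k\|_\infty,\qquad \|\dot\theta_N^{\mathbf v}\|_\infty\ge c\,\ell_N .$$

Choose $s_0$ with $\operatorname{Re}s_0>0$, $|z(s_0)|>\varrho$ and $\phi_1(s_0)\ne0$. The transform of $\dot\vartheta_N$ at $s_0$ has modulus at most $\ell_N/\operatorname{Re}s_0$. This gives $\ell_N\ge c_\varrho\varrho^N$.

Next choose $\varrho<\varrho_1<\varrho_2<Z$. Let $\chi_0(\omega)$ be a smooth cutoff, compactly supported in $\{|z(\mathrm j\omega)|>\varrho_1\}$ and equal to one where $|z(\mathrm j\omega)|\ge\varrho_2$. Its support avoids $\omega=0$. On the imaginary axis,

$$\hat\vartheta_k=\frac{\chi_0z^{k-N}}{\mathrm j\omega}\,\big(\mathrm j\omega\hat\vartheta_N\big)+(1-\chi_0)\hat\vartheta_k .$$

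By (15), the kernel of the first multiplier has $L^1$ norm at most $C(1+N-k)\varrho_1^{k-N}\le C\varrho^{k-N}$. The second term has $L^1$ norm in frequency at most $C\varrho_2^k$, which is at most $C\varrho_2^{k-N}\ell_N$. Therefore $\|\vartheta_k\|_\infty\le C\varrho^{k-N}\ell_N$.

The PLL states and GFM frequencies are outputs of stable filters driven by neighboring angles. Their initial data are confined to $\mathbf x^{(1)}$ and have size $O(1)\le C\varrho^{1-N}\ell_N$. They therefore obey the same bound. ∎

**4) Proof of Theorem 3(b).** Choose $\varrho\in(\sqrt Z,Z)$ such that $W=\varrho^2<1/Z_y$. Take $t_c=A/\ell_N$, where $A>0$ is small and independent of $N$. By Lemma 6, $t_c\le Z^{-N+o(N)}$ and $t_c^2W^N\le CA^2$.

If the spur is present, omit its states and treat its power as an input of magnitude at most $2I_s$ at bus $N$. Assume $I_s\le A^2$. Measure time from clearing, and write $\mathbf x=t_c\mathbf v+\mathbf e$. By (23), $|\mathbf e(0)|_W\le CA^2$. The nonlinearity is local and quadratic, and $|\mathbf e|_\varrho\le|\mathbf e|_W$, so

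$$|\mathbf n(\mathbf x)|_W\le C|\mathbf x|_\varrho^2\le C(A+|\mathbf e|_W)^2 .$$

Lemma 5, for the corridor without the spur, gives for every $T$

$$\sup_{t\le T}|\mathbf e|_W\le C\Big(A^2+\sup_{t\le T}|\mathbf e|_W^2\Big).$$

For small $A$, continuity in $T$ yields $\sup_t|\mathbf e|_W\le CA^2$. Thus $\sup_t|\dot\theta_N|\ge cA-CA^2$ and $\sup_t|\mathbf x|\le CA$.

Fix $A$ small. Then there are $A_0,B_0>0$, independent of $N$, $\eta$ and $I_s\le A^2$, such that from fault inception onward

$$\sup_t|\dot\theta_N|>A_0,\qquad |\theta_N|,\ |\dot\theta_N|,\ |\ddot\theta_N|\le B_0 . \tag{24}$$

This proves (b). ∎

**5) Proof of Theorem 3(c).** Put $\varphi=\delta-\theta_N-\pi/2$, using the actual angles of the spur and bus $N$. By (5),

$$u^q=1-\cos\varphi-\eta,\qquad \varepsilon\dot\xi=k_Iu^q,\qquad \dot\varphi=(k_Pu^q+\xi)/\varepsilon-\dot\theta_N .$$

It is claimed that for every $\gamma>0$ there are $T_\gamma,\mu_\gamma>0$ such that, for all sufficiently small $\eta$ and all inputs obeying the upper bounds in (24),

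$$\max\{|\xi(t)|,|\dot\theta_N(t)|\}\ge\gamma\quad\Longrightarrow\quad\xi(t+T_\gamma)\ge\xi(t)+\mu_\gamma . \tag{25}$$

Take $T_\gamma=3B_0/\gamma$. If the claim fails, a time shift gives a sequence of solutions that satisfy the premise at $t=0$, with $\eta\to0$ and $\int_0^{T_\gamma}(1-\cos\varphi)\,dt\to0$. There are two cases.

- If $|\xi(0)|\to\infty$ along a subsequence, then $\dot\varphi=\xi(0)/\varepsilon+O(1)$. Since $\int\dot\varphi\cos\varphi\,dt$ is bounded, $\int_0^{T_\gamma}\cos\varphi\,dt\to0$. This is a contradiction.
- Otherwise, the Arzelà–Ascoli theorem gives a limit solution, with $\varphi$ taken modulo $2\pi$ and $\theta_N$ converging in $C^1$. The limit has $\eta=0$ and $u^q\equiv0$, so $\varphi$ and $\xi$ are constant. Then $\dot\theta_N=\xi/\varepsilon$ is constant with modulus at least $\gamma$. This contradicts $|\theta_N|\le B_0$.

This proves (25). Apply it first with $\gamma=A_0$, obtaining $T$ and $\mu$. Apply it again with $\gamma=\mu/4$, obtaining $T'$ and $\mu'$. Since $\dot\xi\ge-k_I\eta/\varepsilon$, one can take $\eta$ so small that $\xi$ falls by at most $\mu/8$ during any interval of length $T'$.

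At fault inception, $\xi=0$. Whenever $\xi\le-\mu/4$, it is larger a time $T'$ later. By induction, $\xi\ge-3\mu/8$ at all multiples of $T'$, and so $\xi\ge-\mu/2$ at all times.

By (24), $|\dot\theta_N(t_1)|\ge A_0$ for some $t_1$. Hence $\xi(t_1+T)\ge\mu/2$. From then on, $\xi$ gains at least $\mu'$ in each successive interval of length $T'$. Thus $\xi\to\infty$ and $\dot\delta\to\infty$, which shows that $t_{cr}\le Z^{-N+o(N)}$.

For the opposite bound, take any $W\in(Z,1/Z_y)$ and include the spur in the state. Since $|\mathbf n(\mathbf x)|_W\le C|\mathbf x|_W^2$, Lemma 5 shows that a ball of fixed radius in $|\cdot|_W$ is attracted to zero. By (23), $t_{cr}\ge c_WW^{-N}$ for all large $N$. Letting $W\downarrow Z$ completes the proof. ∎

**6) Role of the GFL inverters.** If all GFL inverters are removed, the classical energy function applies. The fault injects energy $O(t_c^2)$, and the energy barrier of a line does not depend on $N$. The CCT is then bounded below for every $D>0$.

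The damping condition of [1, Eq. (36)] does not detect the threshold. At the equilibrium of the corridor without a spur, and in the notation of [1], $\mathbf D_{\mathbf L}=V\mathbf I$, the matrix $\mathbf D_{\mathbf{LM}}$ is uniformly bounded, and $\boldsymbol\Lambda_{\mathbf L}$ is a multiple of $\varepsilon\mathbf I$. For any $D>0$, that condition therefore holds for all $N$ once $\varepsilon$ is small.

## IV. Numerical Results

Table I evaluates (4) and (20) in the limit $\varepsilon\to0$. The entries are values of these formulas, not time-domain simulations. They use $X=0.2$ p.u., $\omega_b=120\pi$ rad/s, and the first GFM inverter of [1], for which $\omega_bM=1$ p.u. and $\omega_bD=3$ p.u. The number $1/\kappa$ is the short-circuit ratio at a midpoint.

**TABLE I. Critical damping and amplification per section**

| $1/\kappa$ | $r$ | $\nu$ | $\zeta$ | Critical ratio $\nu/\sqrt2$ | Critical $\omega_bD$ (p.u.) | $Z$ |
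|---|---|---|---|---|---|---|
| 3 | $30^\circ$ | 0.123 | 0.040 | 0.087 | 6.5 | 1.07 |
| 2 | $30^\circ$ | 0.253 | 0.045 | 0.179 | 12.0 | 1.20 |
| 2 | $45^\circ$ | 0.549 | 0.054 | 0.388 | 21.7 | 1.66 |

The damping used in [1] lies below the threshold in all three cases. In the last case, the most strongly amplified traveling wave grows by a factor of about 12 over five sections. The required damping ratio rises with both the GFL current and the line angle.

## V. Conclusions

GFL inverters make the coupling between GFM inverters nonreciprocal, even on lossless lines. Small-signal stability and a high share of GFM inverters therefore do not guarantee a transient stability margin that survives as the system grows. A no-peaking condition on areas of bounded size does guarantee one. For regular networks with fast PLLs, the critical GFM damping ratio for the uniform estimate is $1/\sqrt2$. For the corridor it is $\nu/\sqrt2$, and below this value the CCT of a corridor with a heavily loaded spur decays exponentially with its length.

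The analysis retains the constant voltage and current references of [1]. It does not cover current limiting or zones of unbounded size. The latter arise, for example, when every GFM inverter reaches a large meshed grid through its own reactance. These extensions, and numerically useful values of $\rho$, are left for future work.

## References

[1] Y. Tang, J. Zhao, and B. Zhang, "Local energy function-based power system transient stability analysis with grid forming and grid following inverters," arXiv:2609.06714, 2026.

[2] H.-D. Chiang, *Direct Methods for Stability Analysis of Electric Power Systems*. Wiley, 2011.

[3] H.-D. Chiang, "Study of the existence of energy functions for power systems with losses," *IEEE Trans. Circuits Syst.*, vol. 36, no. 11, 1989.

[4] Y. Zhang, Y. Wang, Y. Gu, Y. Li, S. Geng, Y. Zhu, H.-D. Chiang, and T. C. Green, "Large-signal stability of power systems with mixtures of GFL, GFM and GSP inverters," arXiv:2501.05994, 2025.

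[5] Y. Zhang, H.-D. Chiang, Y. Li, and Y. Wu, "Unified energy function tailored to inverter-based resources with PI controllers for transient stability analysis," arXiv:2604.23697, 2026.

[6] Q. Qu, K. Chen, X. Xiang, W. Li, and Y. Gu, "A small-gain-like framework for large-signal stability evaluation of multi-converter systems," arXiv:2608.29570, 2026.

[7] F. Dörfler and F. Bullo, "Synchronization and transient stability in power networks and nonuniform Kuramoto oscillators," *SIAM J. Control Optim.*, vol. 50, no. 3, 2012.

[8] L. Huang, V. Häberle, R. Leng, H. Xin, H. Geng, F. Dörfler, and X. He, "Decentralized stability certificates for interoperability in power-electronics-dominated power systems," arXiv:2610.26527, 2026.

[9] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, vol. 41, no. 3, 1996.

[10] B. Besselink and S. Knorn, "Scalable input-to-state stability for performance analysis of large-scale networks," *IEEE Control Syst. Lett.*, vol. 2, no. 3, 2018.

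[11] F. M. Tangerman, J. J. P. Veerman, and B. D. Stošić, "Asymmetric decentralized flocks," *IEEE Trans. Autom. Control*, vol. 57, no. 11, 2012.

[12] I. Herman, D. Martinec, Z. Hurák, and M. Šebek, "Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon," *IEEE Trans. Autom. Control*, vol. 60, no. 8, 2015.

[13] A. Nakayama, Y. Sugiyama, and K. Hasebe, "Effect of looking at the car that follows in an optimal velocity model of traffic flow," *Phys. Rev. E*, vol. 65, 016112, 2001.

[14] V. Thomée, "Stability of difference schemes in the maximum-norm," *J. Differential Equations*, vol. 1, 1965.

[15] J. W. Lindeberg, "Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung," *Math. Z.*, vol. 15, 1922.

[16] B. de Rijk, "Nonlinear stability and asymptotic behavior of periodic wave trains in reaction–diffusion systems against $C_{\rm ub}$-perturbations," *Arch. Ration. Mech. Anal.*, vol. 248, 2024.
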